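# An Elementary Proof of the Dimension-Free Convergence Rate of the Split Gibbs Sampler using One Metropolis Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The split Gibbs sampler is a Markov chain Monte Carlo (MCMC) method for posteriors whose potential is a sum of many terms. Vono, Paulin and Doucet showed that, for convex and possibly non-smooth terms, its coarse Ricci curvature has an explicit dimension-free lower bound in every Wasserstein distance of order $1\le p\le\infty$. The known proofs of this theorem smooth the potentials, couple Langevin diffusions, and then remove the smoothing. We prove the full theorem with neither diffusions nor smoothing. One Metropolis step cannot improve an optimal coupling, and for a suitable cost this fact forces the coupled auxiliary variables to be almost surely close. The Cauchy–Schwarz inequality then gives the curvature bound. We also derive the resulting convergence rates and a mixing time bound.

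## 1. Introduction

Posterior distributions built from large data sets often have potentials that are sums of many simple terms. The split Gibbs sampler (SGS) of Vono et al. (2019) and Rendell et al. (2021) attaches an auxiliary variable to each term, so that the terms can be handled in parallel. The central theorem of Vono, Paulin and Doucet (2022, Section 4.1.1), hereafter VPD, is a dimension-free lower bound on the curvature of this chain in the sense of Ollivier (2009). The difficult step is to couple two linear tilts of a strongly log-concave density so that they are *almost surely* close.

Earlier approaches to this step fall into two families. The first couples Langevin diffusions. VPD run three diffusions for a short time and reach non-smooth potentials through Moreau–Yosida envelopes. The simplest argument we know of is due to Khudiakova, Maas and Pedrotti (2024, Theorem 2.1), who run two diffusions to equilibrium and reach non-smooth potentials by Gaussian convolution. Pedrotti (2026, Lemma 1.5) applies their estimate to the proximal sampler, which is essentially SGS with a single term.

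The second family uses quadratic optimal transport and does not give the full theorem. Chen et al. (2022) reprove a contraction result of Lee et al. (2021) by Wasserstein subdifferential calculus, for $p=2$. Calvez et al. (2023) reach $p=\infty$ by a maximum principle for the Monge–Ampère equation, for densities bounded below on a ball.

*Contributions.*

- We prove the curvature theorem of VPD with the same hypotheses, the same constant and every $p\in[1,\infty]$. The whole proof is Appendix A. It works directly with the non-smooth potentials and takes a single limit, that of a difference quotient.
- As a complement, we deduce convergence rates and a mixing time bound in total variation (TV). We also show that the range of tolerance parameters in the multiple splitting TV bound of VPD has to be reduced. The main proof does not depend on this material.

*Notations and conventions.* We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_Q=(x^\top Qx)^{1/2}$, $a_\pm=\max(\pm a,0)$ and $[b]=\{1,\dots,b\}$. A function $V$ is $\alpha$-strongly convex if $V-\alpha\|\cdot\|^2/2$ is convex. A distribution and its density share one symbol. Given a metric $w$ and $1\le p\le\infty$, the distance $W_p^w(\mu,\mu')$ is the infimum of $\|w(X,Y)\|_{L^p}$ over couplings $(X,Y)$ of $\mu$ and $\mu'$. Finally, $\|\mu-\mu'\|_{\rm TV}=\sup_B|\mu(B)-\mu'(B)|$.

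## 2. Background and Problem Formulation

This section recalls the model and the sampler.

### 2.1 Bayesian Model

The target is $\pi(\theta)\propto e^{-U(\theta)}$ on $\mathbb R^d$, where $U(\theta)=\sum_{i=1}^bU_i(A_i\theta)$, $A_i\in\mathbb R^{d_i\times d}$ and $U_i:\mathbb R^{d_i}\to\mathbb R$. For a tolerance $\rho>0$, consider the joint density

$$\Pi_\rho(\theta,z_{1:b})\propto\prod_{i=1}^b\exp\Big(-U_i(z_i)-\frac{\|z_i-A_i\theta\|^2}{2\rho^2}\Big),\tag{1}$$

and let $\pi_\rho$ be its $\theta$-marginal. The following conditions correspond to $(A_0)$ and $(A_4)$ of VPD.

**Assumption 1.**

- (H1) Each $U_i$ is bounded below, and the right-hand side of (1) is integrable.
- (H2) Each $U_i$ is $m_i$-strongly convex for some $m_i\ge0$.

No differentiability is assumed. Set

$$\tau_i=\frac1{1+m_i\rho^2},\qquad G=\sum_{i=1}^bA_i^\top A_i,\qquad H=\sum_{i=1}^b\tau_iA_i^\top A_i .$$

The matrix $G$ is invertible. Otherwise (1) would be constant along a direction of $\theta$, contradicting (H1).

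### 2.2 Split Gibbs Sampler

From the state $\theta$, one iteration of SGS consists of two draws.

1. Independently for $i\in[b]$, draw $Z_i$ from $\Pi_\rho(z_i\mid\theta)\propto\exp\big(-U_i(z_i)-\|z_i-A_i\theta\|^2/(2\rho^2)\big)$.
2. Draw an independent $\xi\sim\mathcal N(0,\rho^2G^{-1})$ and move to $G^{-1}\sum_iA_i^\top Z_i+\xi$.

We denote the transition kernel by $P$. It leaves $\pi_\rho$ invariant.

## 3. Main Results: Curvature and Convergence Rates

We state the curvature theorem, compare its proof with the earlier ones, and then give its consequences.

### 3.1 Lower Bound on the Ricci Curvature

Let $w(\theta,\theta')=\|\theta-\theta'\|_G$. For $\theta\ne\theta'$, the coarse Ricci curvature of order $p$ is

$$K_p(\theta,\theta')=1-\frac{W_p^w\big(P(\theta,\cdot),P(\theta',\cdot)\big)}{w(\theta,\theta')}.$$

**Theorem 1 (Vono, Paulin and Doucet).** *Under Assumption 1, for all $\theta\neq\theta'$ and all $1\le p\le\infty$,*

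$$K_p(\theta,\theta')\ \ge\ K_{\rm SGS}:=1-\big\|G^{-1/2}HG^{-1/2}\big\|.$$

*Proof.* See Appendix A.2. ∎

The theorem rests on the following estimate. The statement is known (VPD, Appendix C.1; Khudiakova et al., 2024). Our contribution is its proof.

**Proposition 2 (Coupling of linear tilts).** *Let $V:\mathbb R^n\to\mathbb R$ be $\alpha$-strongly convex with $\alpha>0$, let $h\in\mathbb R^n$, and put $V'=V-\langle h,\cdot\rangle$. Then $\mu\propto e^{-V}$ and $\mu'\propto e^{-V'}$ have a coupling $(X,Y)$ such that $\|Y-X\|\le\|h\|/\alpha$ almost surely.*

*Proof.* See Appendix A.1. ∎

The idea is to take a coupling that is optimal for a cost charging only distances above $\|h\|/\alpha$, and to offer the same small Metropolis proposal to $X$ and $Y$. The difference $Y-X$ changes only when exactly one of them rejects. By strong convexity, these rejections shorten on average every difference longer than $\|h\|/\alpha$. The cost cannot decrease, so there are no such differences.

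### 3.2 Illustration on a Gaussian Model

If $U_i(z)=m_i\|z\|^2/2$, then $P(\theta,\cdot)$ is Gaussian with mean $G^{-1}H\theta$ and a covariance that does not depend on $\theta$. Hence $W^w_p(P(\theta,\cdot),P(\theta',\cdot))=\|G^{-1}H(\theta-\theta')\|_G$ for every $p$. Theorem 1 is therefore an equality when $\theta-\theta'$ is a leading eigenvector of $G^{-1}H$.

### 3.3 Comparison with Existing Proofs

Table 1 lists what each proof of Proposition 2 requires.

| | VPD | Khudiakova et al. | This paper |
|---|---|---|---|
| Dynamics | three diffusions | two diffusions | one Metropolis step |
| Facts about the dynamics | strong solutions, invariance, short-time pathwise estimates | strong solutions, invariance, convergence to equilibrium | detailed balance |
| Non-smooth $V$ | Moreau–Yosida envelopes and their convergence in $W_p$ | Gaussian convolution, two Hessian bounds, semicontinuity of $W_\infty$ | no separate step |
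| Limits | time $\to0$, smoothing $\to0$, $p\to\infty$ | time $\to\infty$, smoothing $\to0$ | step size $\to0$ |

*Table 1: Ingredients of three proofs of Proposition 2.*

To pass from Proposition 2 to Theorem 1, VPD represent each displacement by a random symmetric matrix. We replace that construction by the single line (6).

Several of our ingredients have precedents.

- Testing an optimal coupling against dynamics that preserve its marginals is the strategy of VPD. Comparing Gibbs measures through coupled local updates goes back to Dobrushin (1970) and Holley (1974).
- Biswas and Mackey (2021) couple Metropolis-adjusted chains with different targets by common random numbers.
- Natile et al. (2011) prove contraction of general radial costs under monotone drifts.
- Inequality (5) below is a primal form of the linear case of the five gradients inequality (De Philippis et al., 2016). Di Marino et al. (2023) prove that inequality for Lipschitz costs by Kantorovich duality, also using $L^1$ convergence of difference quotients.

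None of these results is invoked here. To our knowledge, what is new is to apply one Metropolis step to a cost that vanishes on a ball, which gives the case $p=\infty$ directly for non-smooth potentials.

### 3.4 Convergence Rates and Mixing Time Bounds

Theorem 1 gives the convergence rates of VPD. We state the TV rate with the square root of the variance, which is the form their proof establishes.

**Corollary 3.** *Under Assumption 1, for every initial distribution $\nu$ and every $1\le p\le\infty$,*

$$W_p^w(\nu P^t,\pi_\rho)\le(1-K_{\rm SGS})^t\,W_p^w(\nu,\pi_\rho).$$

*If $\nu\ll\pi_\rho$, then also*

$$\|\nu P^t-\pi_\rho\|_{\rm TV}\le\tfrac12(1-K_{\rm SGS})^t\,\mathrm{Var}_{\pi_\rho}\big(d\nu/d\pi_\rho\big)^{1/2}.$$

*Proof.* See Appendix B.1. ∎

A bound on the distance to $\pi$ also requires control of the bias of $\pi_\rho$. For this we adopt the further hypotheses of VPD (Section 4.2.2).

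**Assumption 2.** Each $U_i$ is $C^2$ with $\nabla^2U_i\preceq M_iI$. The matrix $Q_m=\sum_im_iA_i^\top A_i$ is invertible. The minimizer $\theta^\star$ of $U$ satisfies $\nabla U_i(A_i\theta^\star)=0$ for all $i$.

Write $Q_M=\sum_iM_iA_i^\top A_i$, $S=\sum_id_iM_i$ and $M=\max_iM_i$. Invertibility of $Q_m$ gives $H\prec G$, so that $K_{\rm SGS}>0$.

**Corollary 4 (Mixing time in TV distance).** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le1$ and let $\nu=\mathcal N(\theta^\star,Q_M^{-1})$. Then $\|\nu P^t-\pi\|_{\rm TV}\le\epsilon$ whenever*

$$\rho^2\le\frac{\epsilon}{S+2dM}\qquad\text{and}\qquad t\ge\frac1{K_{\rm SGS}}\Big(\log\frac2\epsilon+\frac14\log\frac{\det Q_M}{\det Q_m}\Big).$$

*If $b=1$ and $A_1$ is invertible, the first condition can be relaxed to $\rho^2\le\epsilon/(dM_1)$.*

*Proof.* See Appendix B.2. ∎

The last statement contains the single splitting TV theorem of VPD. Their multiple splitting theorem allows $\rho^2=(1+o(1))\,\epsilon/S$ as $\epsilon\to0$. When the $M_i$ are equal, this is within a factor $3$ of our range. In general it is too large. Letting $t\to\infty$, it would give $\|\pi_\rho-\pi\|_{\rm TV}\le(1+o(1))S\rho^2$, which the next result rules out.

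**Proposition 5.** *There is a model satisfying Assumptions 1 and 2 for which $\liminf_{\rho\to0}\rho^{-2}\|\pi_\rho-\pi\|_{\rm TV}>S$.*

*Proof.* See Appendix B.3. ∎

Proposition 5 concerns only the bias and has no bearing on Theorem 1. The Wasserstein mixing time bound of VPD for $b=1$ combines Corollary 3 with a different bias estimate, which we do not revisit.

## 4. Conclusion

The dimension-free curvature bound for SGS follows from the existence of optimal couplings, detailed balance and the monotonicity of the gradient of a convex function. The earlier proofs smooth the potential so that the Langevin diffusion has a Lipschitz drift. A Metropolis step needs no such regularity and preserves its target exactly at every step size, so both the smoothing and the stochastic calculus can be dropped.

## Appendix A. Proof of the Curvature Bound

This appendix uses three textbook facts.

- **(F1)** For a bounded continuous cost, any two probability measures on $\mathbb R^n$ have an optimal coupling (Villani, 2009, Theorem 4.1).
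- **(F2)** A finite convex function on $\mathbb R^n$ is locally Lipschitz and almost everywhere differentiable (Rockafellar, 1970, Theorems 10.4 and 25.5).
- **(F3)** Translation is continuous in $L^1(\mathbb R^n)$.

### A.1 Proof of Proposition 2

We first compute, to first order, the probability that the Metropolis rule rejects a move from $x$ to $x+sv$.

**Lemma 6.** *Let $\mu\propto e^{-V}$ be as in Proposition 2 and let $v$ be a unit vector. As $s\downarrow0$,*

$$\frac1s\Big(1-\frac{\mu(x+sv)}{\mu(x)}\Big)_+\longrightarrow\ \langle\nabla V(x),v\rangle_+\qquad\text{in }L^1(\mu).\tag{2}$$

*Proof.* Along any line parallel to $v$, the density $\mu$ increases and then decreases. The integral of $|\partial_v\mu|$ along the line is therefore at most twice the maximum of $\mu$ on it. Strong convexity gives $\mu(x)\le Ce^{-\alpha\|x\|^2/4}$, so $\partial_v\mu\in L^1(\mathbb R^n)$. By (F2) and (F3),

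$$\frac{\mu(x)-\mu(x+sv)}s=-\int_0^1\partial_v\mu(x+usv)\,du\ \longrightarrow\ -\partial_v\mu(x)=\langle\nabla V(x),v\rangle\,\mu(x)$$

in $L^1(\mathbb R^n)$. Taking positive parts gives (2). ∎

*Proof of Proposition 2.* Put $r=\|h\|/\alpha$ and

$$c(x)=1-\exp\big(-(\|x\|-r)_+^2\big).$$

This function is bounded, Lipschitz and $C^1$. Its gradient has the form $\nabla c(x)=\lambda(x)\,x$, where $\lambda(x)>0$ if $\|x\|>r$ and $\lambda(x)=0$ otherwise. By (F1), there is a coupling $(X,Y)$ of $\mu$ and $\mu'$ that minimizes $\mathbb E\,c(Y-X)$. Set $D=Y-X$.

*One Metropolis step.* Fix $s>0$, and let $\mathcal E$ be the set of the $2n$ signed coordinate vectors. For $v\in\mathcal E$, define

$$R_v=\Big(1-\frac{\mu(X+sv)}{\mu(X)}\Big)_+,\qquad R'_v=\Big(1-\frac{\mu'(Y+sv)}{\mu'(Y)}\Big)_+ .$$

Draw $v$ uniformly from $\mathcal E$ and $T$ uniformly from $[0,1]$, independently of each other and of $(X,Y)$. Move $X$ to $X+sv$ if $T>R_v$, and move $Y$ to $Y+sv$ if $T>R'_v$.

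Both marginals are preserved. Indeed, given $v$, the mean of a bounded function $f$ of $X$ changes by

$$\int\big(f(x+sv)-f(x)\big)\min\{\mu(x),\mu(x+sv)\}\,dx,\tag{3}$$

and (3) changes sign when $v$ is replaced by $-v$. The same holds for $Y$.

Given $X$, $Y$ and $v$, the difference $D$ becomes $D+sv$ with probability $(R_v-R_v')_+$, becomes $D-sv$ with probability $(R_v-R'_v)_-$, and is otherwise unchanged. Since $(X,Y)$ is optimal,

$$0\le\sum_{v\in\mathcal E}\mathbb E\Big[(R_v-R_v')_+\big(c(D+sv)-c(D)\big)+(R_v-R'_v)_-\big(c(D-sv)-c(D)\big)\Big].\tag{4}$$

*The small step limit.* Divide (4) by $s^2$ and let $s\downarrow0$. The quotients $(c(D\pm sv)-c(D))/s$ are uniformly bounded and converge to $\pm\langle\nabla c(D),v\rangle$. By Lemma 6, applied to $V$ and to $V'$, the quotient $(R_v-R_v')/s$ converges in $L^1$ to $\langle\nabla V(X),v\rangle_+-\langle\nabla V'(Y),v\rangle_+$. These gradients exist almost surely, because $X$ and $Y$ have densities. Using $\sum_{v\in\mathcal E}\langle a,v\rangle_+\,v=a$ for $a\in\mathbb R^n$, we obtain

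$$0\le\mathbb E\,\big\langle\nabla V(X)-\nabla V'(Y),\,\nabla c(D)\big\rangle .\tag{5}$$

*Strong convexity.* We have $\nabla V'=\nabla V-h$ and $\langle\nabla V(Y)-\nabla V(X),D\rangle\ge\alpha\|D\|^2$. Hence (5) gives

$$0\le\mathbb E\big[\lambda(D)\big(\langle h,D\rangle-\alpha\|D\|^2\big)\big]\le\alpha\,\mathbb E\big[\lambda(D)\,\|D\|\,(r-\|D\|)\big].$$

The last integrand is zero when $\|D\|\le r$ and strictly negative when $\|D\|>r$. Therefore $\|D\|\le r$ almost surely. ∎

### A.2 Proof of Theorem 1

Let $\delta=\theta-\theta'$ and $\kappa=1-K_{\rm SGS}$, so that $H\preceq\kappa G$. The potential of $\Pi_\rho(z_i\mid\theta)$ is $(m_i+\rho^{-2})$-strongly convex, and $\Pi_\rho(z_i\mid\theta')$ is its tilt by $h=-A_i\delta/\rho^2$. Proposition 2 gives a coupling $(Z_i,Z_i')$ of these two laws with

$$\|Z_i-Z_i'\|\le\tau_i\|A_i\delta\|\quad\text{almost surely}.$$

Take these pairs independent over $i$, and use the same $\xi$ in the second draw of both chains. The two new states then differ by $\Delta=G^{-1}\sum_iA_i^\top(Z_i-Z_i')$. By the Cauchy–Schwarz inequality, almost surely,

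$$\|\Delta\|_G^2=\sum_i\langle A_i\Delta,Z_i-Z_i'\rangle\le\sum_i\tau_i\|A_i\Delta\|\,\|A_i\delta\|\le\|\Delta\|_H\|\delta\|_H\le\kappa\,\|\Delta\|_G\|\delta\|_G.\tag{6}$$

Thus $\|\Delta\|_G\le\kappa\,w(\theta,\theta')$ almost surely. This bounds $W_p^w(P(\theta,\cdot),P(\theta',\cdot))$ by $\kappa\,w(\theta,\theta')$ for all $1\le p\le\infty$ at once. ∎

## Appendix B. Proofs for Section 3.4

### B.1 Proof of Corollary 3

The argument is standard; compare Ollivier (2009, Corollary 21 and Proposition 30). Again let $\kappa=1-K_{\rm SGS}$. For $p<\infty$ and any coupling $\gamma$ of $\nu$ and $\pi_\rho$, convexity of the optimal cost (Villani, 2009, Theorem 4.8) gives

$$W_p^w(\nu P,\pi_\rho P)^p\le\int W_p^w\big(P(\theta,\cdot),P(\theta',\cdot)\big)^p\,d\gamma(\theta,\theta').$$

Apply Theorem 1, optimize over $\gamma$ and iterate. The case $p=\infty$ follows because $W^w_\infty=\lim_{p\to\infty}W^w_p$ (Givens and Shortt, 1984, Proposition 3).

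For the TV bound, work in $L^2(\pi_\rho)$. The operator $P$ is self-adjoint, since $\langle f,Pg\rangle=\mathbb E\big[\mathbb E(f\mid z_{1:b})\,\mathbb E(g\mid z_{1:b})\big]$ under $\Pi_\rho$. Let $f$ be Lipschitz and compactly supported, with mean zero and norm one. By Theorem 1, each application of $P$ multiplies the $w$-Lipschitz constant by at most $\kappa$. The spectral theorem and Jensen's inequality then give

$$\|Pf\|_{L^2}^{2t}\le\langle f,P^{2t}f\rangle=\big\langle f,\,P^{2t}f-P^{2t}f(0)\big\rangle\le C_f\,\kappa^{2t}.$$

Letting $t\to\infty$ yields $\|Pf\|_{L^2}\le\kappa$. By density, $P$ has norm at most $\kappa$ on mean-zero functions. By reversibility, $d(\nu P^t)/d\pi_\rho-1=P^t(d\nu/d\pi_\rho-1)$. The claim follows on bounding the $L^1$ norm of this function by its $L^2$ norm. ∎

### B.2 Proof of Corollary 4

After translating and adding constants, we may assume that $\theta^\star=0$ and $U_i(0)=\min U_i=0$. Define $U_i^\rho$ by $e^{-U_i^\rho(y)}=\mathbb E\,e^{-U_i(y+\rho\zeta)}$, where $\zeta$ is standard Gaussian, and let $U^\rho(\theta)=\sum_iU_i^\rho(A_i\theta)$. Then $\pi=e^{-U}/N$ and $\pi_\rho=e^{-U^\rho}/N_\rho$ for normalizing constants $N$ and $N_\rho$.

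Jensen's inequality and $\nabla^2U_i\preceq M_iI$ give $U_i^\rho\le U_i+\rho^2d_iM_i/2$. In the other direction, for $\rho^2M<1$,

$$U_i^\rho(y)\ \ge\ U_i(y)-\tfrac{\rho^2}2\|\nabla U_i(y)\|^2\ \ge\ (1-\rho^2M)\,U_i(y)\ \ge\ U_i\big((1-\rho^2M)y\big).$$

The first step bounds $U_i$ below by its tangent at $y$. The second uses $\|\nabla U_i\|^2\le2MU_i$, which follows from $U_i(y-\nabla U_i(y)/M)\ge0$. The third uses convexity and $U_i(0)=0$. Summing over $i$ and integrating, we get

$$U^\rho\le U+\rho^2S/2,\qquad e^{-\rho^2S/2}\le N_\rho/N\le(1-\rho^2M)^{-d}.\tag{7}$$

Consequently

$$\pi_\rho/\pi\ \ge\ e^{-\rho^2S/2}(1-\rho^2M)^d\ \ge\ 1-\rho^2(S/2+dM)\ \ge\ 1-\epsilon/2 .$$

If $b=1$ and $A_1$ is invertible, then $N_\rho=N$ by Fubini's theorem, so $\rho^2\le\epsilon/(dM_1)$ already gives $\pi_\rho/\pi\ge1-\epsilon/2$. In both cases, $\|\pi_\rho-\pi\|_{\rm TV}\le\epsilon/2$ and $\pi\le2\pi_\rho$.

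Let $J=(\det Q_M/\det Q_m)^{1/2}$. The bounds $\|\theta\|_{Q_m}^2\le2U(\theta)\le\|\theta\|^2_{Q_M}$ give $\nu\le J\pi\le2J\pi_\rho$, and hence $\mathrm{Var}_{\pi_\rho}(d\nu/d\pi_\rho)\le2J$. By Corollary 3 and the choice of $t$,

$$\|\nu P^t-\pi_\rho\|_{\rm TV}\le\sqrt J\,e^{-tK_{\rm SGS}}\le\epsilon/2 .$$

The triangle inequality completes the proof. ∎

### B.3 Proof of Proposition 5

Let $\phi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and satisfies $\phi''(u)=\min(u_+,1)$. For $d\ge2$ and $k,L\ge1$, put

$$F(\theta)=\frac{\|\theta\|^2}k+k\sum_{j=2}^d\big[\phi(-\theta_j)+\phi(\theta_j-\theta_1)\big].$$

Take $b=2$, with $A_1\theta=\theta_1$, $U_1(z)=z^2/2$, $A_2=LI_d$ and $U_2(z)=F(z/L)$. Both potentials are strongly convex, have bounded Hessians and are minimal at $0$, so Assumptions 1 and 2 hold. The target $\pi\propto\exp(-\theta_1^2/2-F(\theta))$ does not depend on $L$, while $S\to1$ as $L\to\infty$.

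As $k\to\infty$, dominated convergence shows that $\pi$ tends to the law with density proportional to $e^{-\theta_1^2/2}\,\mathbf 1\{0\le\theta_j\le\theta_1\text{ for all }j\ge2\}$. Under this law $\theta_1^2$ is $\chi^2_d$, whose fluctuations are of order $\sqrt d$ by the central limit theorem. We can therefore fix $d$, and then $k$, such that independent $\theta,\theta'\sim\pi$ satisfy

$$\mathbb E\,\big|\theta_1^2-\theta_1'^2\big|>8 .\tag{8}$$

Each $e^{-U_i}$ is bounded and $C^2$. Taylor's formula thus gives $e^{U-U^\rho}=1+\rho^2g/2+o(\rho^2)$ pointwise, where

$$g(\theta)=\theta_1^2-1+L^{-2}\big(\|\nabla F(\theta)\|^2-\operatorname{tr}\nabla^2F(\theta)\big).$$

Let $q=\pi_\rho/\pi=(N/N_\rho)\,e^{U-U^\rho}$. Then

$$\|\pi_\rho-\pi\|_{\rm TV}=\tfrac12\,\mathbb E|q(\theta)-1|\ \ge\ \tfrac14\,\mathbb E|q(\theta)-q(\theta')| .$$

By (7), $N/N_\rho\to1$ as $\rho\to0$, so Fatou's lemma gives

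$$\liminf_{\rho\to0}\rho^{-2}\|\pi_\rho-\pi\|_{\rm TV}\ \ge\ \tfrac18\,\mathbb E|g(\theta)-g(\theta')| .$$

As $L\to\infty$, the right-hand side tends to a limit larger than $1$ by (8), whereas $S\to1$. Any sufficiently large $L$ proves the claim. ∎
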